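# THE ASSAY COMPLEXITY OF ONE-HIT DETECTION: MINIMAX STOPPING WITHOUT A WORKING MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative model produces i.i.d. scored candidates, a fraction $b$ of which are hits. One-hit detection asks when to stop and announce that a hit has appeared, with false-alarm probability at most $\alpha$. The existing optimality theory requires a correct working model and a conservative global-null constraint. We determine how many assays it takes to compete with the oracle that knows the distribution and obeys only the true false-alarm constraint. From $N$ assayed candidates of the same generator, we construct a polynomial-time stopping rule whose false-alarm probability, averaged over the assayed sample, is at most $\alpha$ for every distribution. If the hit probability is monotone in the score, its regret is $O(1/\sqrt{\alpha bN})$, uniformly over horizons and nonincreasing rewards in $[0,1]$. No smoothness or margin condition is needed. For $\alpha\le1/4$ and $b\le1/2$ we prove a matching worst-case lower bound, so regret $\epsilon$ costs $\Theta(1/(\alpha b\epsilon^2))$ assays. If the score distribution is known and continuous, and the learner may choose which candidates to assay, the product becomes a sum: the worst-case cost is $(1/\alpha+1/b)/\epsilon^2$ up to logarithmic factors.

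## 1 INTRODUCTION

In generative discovery, a screening score is cheap, while the assay that reveals whether a candidate is a *hit* is expensive. Anonymous (2026) formulated the decision to end generation as an optimal stopping problem, and we adopt their objective.

Let $(A_t,S_t)_{t\ge1}$ be i.i.d. with law $P$. Here $A_t\in\{0,1\}$ is the hidden hit indicator and $S_t\in\mathbb R$ is the score, with small scores being promising. Write $b=P(A=1)$ and $\nu^*=\inf\{t:A_t=1\}$. A stopping rule $\tau\in\{1,\dots,T,\infty\}$ observes the scores and may be randomized. Given rewards $1\ge w_1\ge\dots\ge w_T\ge0$ and a level $\alpha\in(0,1)$, define

$$J(\tau)=\mathbb E[w_\tau\mathbf 1\{\nu^*\le\tau\le T\}],\qquad F(\tau)=\mathbb P(\tau<\nu^*),\qquad J^*=\sup_{\tau:\,F(\tau)\le\alpha}J(\tau).\tag{1}$$

Conformalized Optimal Stopping (COS), the method of Anonymous (2026), solves a surrogate for (1). It bounds the probability of stopping when no candidate is a hit, and it optimizes reward under a working model supplied by the user. The surrogate can discard almost all of the reward. Suppose the scores are independent of the labels, $w_t\equiv1$, and $(1-b)^T\le\alpha$. Every rule obeying the global-null constraint then earns at most $\alpha$, whereas stopping at $T$ is feasible for (1) and earns at least $1-\alpha$. That paper leaves two questions open: how to remove this conservatism, and how to learn the working model from limited data.

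We treat the two questions together. A procedure assays $N$ candidates and returns a rule $\hat\tau$, which is applied to a fresh sequence. The procedure is *valid* at $P$ if $\mathbb E F(\hat\tau)\le\alpha$, and its *regret* is

$$\operatorname{Reg}=J^*-\mathbb E J(\hat\tau).$$

Both expectations are over the assayed sample and the randomness of the procedure. We call $P$ *monotone* if $\psi(s)=P(A=0\mid S=s)$ is nondecreasing. Our contributions are the following.

(1) We construct a procedure that is valid at every $P$ and has regret at most $C/\sqrt{\alpha bN}$ at every monotone $P$ (Theorems 1 and 2). It needs no knowledge of $P$, and the constant is universal.

(2) We prove a matching lower bound, including the dependence on the horizon (Theorem 3). For $\alpha\le1/4$, $b\le1/2$ and $bT\ge\alpha$, the minimax regret over monotone laws with hit rate of order $b$, at the worst reward schedule, has order

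$$bH\min\Big\{1,\sqrt{\frac{H}{\alpha N}}\Big\},\qquad H=\min\{T,1/b\}.$$

(3) We show that targeted assays change the complexity (Theorem 4). Suppose the score distribution is known and continuous, $\alpha\le1/4$ and $b\le1/2$. In the worst case over monotone laws, horizons and rewards, random assays still cost order $1/(\alpha b\epsilon^2)$ for regret $\epsilon$. Targeted assays cost $(1/\alpha+1/b)/\epsilon^2$, up to logarithmic factors.

These results do not come from estimating the working model accurately. Estimating a monotone density to total variation error $\epsilon$ requires order $\epsilon^{-3}$ observations (Birgé, 1987). We show that optimal one-hit rules are sensitive only to cumulative errors over half-lines of scores, and that the effect of these errors decays geometrically in time.

## 2 Related Work

**Certifying generated candidates.** Quach et al. (2024) calibrate sampling procedures so that the returned set contains an acceptable output. Laghuvarapu et al. (2026) certify batches against non-hit references, allowing covariate shift. Cho & Sun (2026) and Hegazy et al. (2026) control errors in generator–verifier loops. Dughmi et al. (2026) minimize cost when verification is available during the search. The closest result is Theorem 3 of Anonymous (2026). It bounds the loss of COS by $O(\sqrt{\log n/n}+B^{-1/2})$, for $n$ references and $B$ simulated paths. That bound compares with the global-null oracle, assumes a correctly specified Lipschitz alternative with bounded evidence densities, and holds $T,\alpha,b$ fixed. Our benchmark $J^*$ is at least as large, by Proposition A.1 of that paper.

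**Learning to stop.** Niesen & Tchamkerten (2009) track a hidden stopping time under a known law, and Clerico et al. (2026) optimize time-dependent rewards in sequential testing. Russo et al. (2021) and Jin et al. (2024) learn stopping rules with observed payoffs from samples; the latter obtain a horizon-free bound for prophet inequalities. In (1) the payoff is hidden and a small error probability is constrained. Two ideas from learning product distributions enter our proofs. These are the coordinatewise hybrid argument of Cai & Daskalakis (2017) and optimization against a dominated model (Guo et al., 2019; 2021). The general bounds of Guo et al. (2021) grow linearly with the number of coordinates, which here is $T$.

**Calibration.** We use isotonic regression (Barlow et al., 1972) and the conformal rank argument (Vovk et al., 2005). Rossellini et al. (2025) relate calibration error over intervals to the regret of a single threshold decision. Proposition 3 is a sequential counterpart, weighted for small $\alpha$. The posterior state, the nested Lagrangian family, and calibration through critical multipliers are taken from Anonymous (2026). We apply that calibration to regeneration cycles of the assayed data, a classical device in simulation (Crane & Iglehart, 1975).

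## 3 Optimal Stopping under the True False-Alarm Constraint

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. Quantities indexed by $\tau$ are zero when $\tau=\infty$.

### 3.1 Models and Bellman rules

A *model* is a pair $(G,\varphi)$, where $G$ is the score law and $\varphi(s)\in[0,1]$ is the conditional probability of a non-hit. Its hit rate is $\int(1-\varphi)\,dG$. Given the scores, the probability of no hit by time $t$ is $q_t=\prod_{s\le t}\varphi(S_s)$. Hence $J(\tau)=\mathbb E[w_\tau(1-q_\tau)]$ and $F(\tau)=\mathbb E q_\tau$. For $\lambda\ge0$, set

$$L^\lambda_{G,\varphi}(\tau)=\mathbb E[w_\tau-(w_\tau+\lambda)q_\tau],\qquad V^\lambda_{G,\varphi}=\sup_\tau L^\lambda_{G,\varphi}(\tau).$$

In the true model $(G,\psi)$, weak duality gives

$$J^*\le V^\lambda_{G,\psi}+\lambda\alpha.\tag{2}$$

Starting from $C_T=0$, define

$$R_t(q)=w_t-(w_t+\lambda)q,\qquad V_t=\max\{R_t,C_t\},\qquad C_{t-1}(q)=\int V_t(q\varphi)\,dG.$$

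The *Bellman rule* of $(G,\varphi)$ is $\tau_\lambda=\inf\{1\le t\le T:R_t(q_t)>C_t(q_t)\}$.

**Proposition 1.** *In every model, the following hold.*

*(a) The rule $\tau_\lambda$ attains $V^\lambda_{G,\varphi}=C_0(1)$. Each $V_t$ is convex, nonincreasing, $[0,1]$-valued and $(w_t+\lambda)$-Lipschitz.*

*(b) On every score path, $\tau_\lambda$ is nondecreasing in $\lambda$.*

*(c) The rule $\tau=\tau_\lambda$ is a coordinatewise nondecreasing function of $(\varphi(S_1),\dots,\varphi(S_T))$, and $(w_\tau+\lambda)q_\tau\le1$ on every path.*

### 3.2 Two stability inequalities

We change one component of the model at a time. In both statements, $\Lambda\ge1+\lambda$.

**Proposition 2 (Changing the score law).** *Let $\tau_\lambda$ be the Bellman rule of $(G,\varphi)$, and let $(G',\varphi)$ have hit rate at least $\beta>0$. Then*

$$V^\lambda_{G,\varphi}-L^\lambda_{G',\varphi}(\tau_\lambda)\le\sqrt\Lambda\,\min\Big\{T,\frac2\beta\Big\}\int_0^1\big|(G'-G)\{\varphi\le y\}\big|\,\frac{dy}{\sqrt y}.$$

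**Proposition 3 (Changing the non-hit probabilities).** *Let $(G,\varphi)$ have hit rate at least $\beta>0$. Let $\gamma\in(0,1)$ and $0\le\delta\le\gamma^2\beta/2$. Suppose that a second model $(G,\varphi')$ satisfies*

$$\int_{\{\varphi\le y\}}(\varphi'-\varphi)\,dG\le\frac\delta\Lambda(1\vee\Lambda y)^{1-\gamma}\qquad\text{for all }y\in[0,1].\tag{3}$$

*Then every rule $\tau$ with the properties in Proposition 1(c), relative to $\varphi$, satisfies*

$$L^\lambda_{G,\varphi}(\tau)-L^\lambda_{G,\varphi'}(\tau)\le\frac\delta\gamma\min\Big\{T,\frac2{\gamma\beta}\Big\}.$$

Condition (3) involves signed integrals, so pointwise estimation errors may cancel. It demands the most accuracy where candidates are almost certainly hits, which is also where the labels have small variance.

## 4 Minimax Stopping from Random Assays

### 4.1 Isotonic fitting and episodic calibration

Suppose we observe $N\ge2$ i.i.d. pairs from $P$. The first $n=\lfloor N/2\rfloor$ pairs are used for fitting and the rest for calibration.

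**Fitting.** Let $\hat G$ and $\hat b$ be the empirical score law and hit rate. Let $\psi^\circ$ be the nondecreasing least-squares regression of $1-A$ on $S$, extended to a nondecreasing step function from $\mathbb R$ to $[0,1]$. Obtain $\hat\psi$ by rounding $\psi^\circ$ upward to the grid $\{(1-1/N)^i:0\le i\le\lceil N\log N\rceil\}$. Thus $0\le\hat\psi-\psi^\circ\le1/N$. Compute the Bellman rules $\hat\tau_\lambda$ of $(\hat G,\hat\psi)$ for $\lambda=i/N$, $0\le i\le N^2$.

**Calibration.** Read the remaining pairs in order and cut them into *episodes*. An episode ends at its first hit or after $T$ non-hits, whichever comes first. Put

$$B=\Big\lfloor\frac n8\max\{1/T,\hat b\}\Big\rfloor,\qquad k=\lceil(B+1)(1-\alpha)\rceil.$$

For episode $j\le B$, let $\Gamma_j$ be the least $i\in\{0,\dots,N^2\}$ for which $\hat\tau_{i/N}$ does not stop during the non-hit part of the episode. Set $\Gamma_j=\infty$ if there is no such $i$. Draw independent $U_j\sim\mathrm{Unif}(0,1)$, and let $\hat t$ be the $k$-th smallest of the values $\Gamma_j+U_j$. Set $\hat t=\infty$ if $k>B$ or if the data contain fewer than $B$ complete episodes.

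**Deployment.** If $\hat t=\infty$, never stop. Otherwise draw $U_0\sim\mathrm{Unif}(0,1)$ and use

$$\hat\tau=\hat\tau_{i/N},\qquad i=\max\{0,\lfloor\hat t-U_0\rfloor\}.\tag{4}$$

The fitted posterior takes at most $T\lceil N\log N\rceil+1$ values. The procedure therefore uses a number of arithmetic operations polynomial in $N$ and $T$.

### 4.2 Validity and minimax regret

A false alarm is determined by the first episode of the deployment sequence. That episode has the same law as each calibration episode, whatever $P$ is.

**Theorem 1.** *For every law $P$, the rule (4) satisfies $\mathbb EF(\hat\tau)\le\alpha$.*

For $b>0$, write

$$H=\min\{T,1/b\},\qquad K=bH=\min\{1,bT\}.$$

Every rule has reward at most $\mathbb P(\nu^*\le T)\le K$.

**Theorem 2.** *For every monotone $P$ with $b>0$, and every $N\ge2$, $T$, $\alpha$ and reward schedule, the rule (4) satisfies*

$$\operatorname{Reg}\le CK\min\Big\{1,\sqrt{\frac{H/\alpha+1/b}{N}}\Big\}.$$

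*In particular, $\operatorname{Reg}\le C/\sqrt{\alpha bN}$.*

The proof follows the cycle of models

$$(G,\psi)\to(\hat G,\psi)\to(\hat G,\hat\psi)\to(G,\hat\psi)\to(G,\psi),$$

alternating Propositions 2 and 3. In this order, the required inequalities follow from the convex-minorant characterization of isotonic regression.

For the converse, let $\mathcal P_b$ be the class of monotone laws with $S\sim\mathrm{Unif}(0,1)$ and hit rate in $[b/4,b]$. The score law is known within this class, so unlabelled candidates give no further information.

**Theorem 3.** *Let $\alpha\le1/4$, $b\le1/2$ and $bT\ge\alpha$, and take $w_t=\mathbf 1\{t\le H\}$. Every procedure that uses $N$ i.i.d. assayed candidates and is valid on $\mathcal P_b$ satisfies*

$$\sup_{P\in\mathcal P_b}\operatorname{Reg}\ge cK\min\Big\{1,\sqrt{\frac H{\alpha N}}\Big\}.$$

When $bT\ge\alpha$ we have $1/b\le H/\alpha$, so the two bounds match. When $bT\ge1$ and $\epsilon$ is below a universal constant, worst-case regret $\epsilon$ therefore costs $\Theta(1/(\alpha b\epsilon^2))$ assays. Equivalently, it costs an expected $\Theta(1/(\alpha\epsilon^2))$ verified hits.

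**The role of monotonicity.** Some restriction on $P$ is necessary. Take $T=1$, $w_1=1$ and uniform scores. Split $[0,1]$ into many equal cells, and let a random half of them consist of hits and the rest of non-hits. Then $J^*=1/2$. For fixed $N$, the deployment label becomes a fair coin independent of all observations as the cells shrink. A procedure valid at all these laws thus earns at most $\alpha+o(1)$ on average. For nonmonotone laws, the bound of Theorem 2 still holds against the best rule that sees a monotone calibrated version of the score; see Appendix C.4.

## 5 Targeted Assays

Suppose now that the score law $G$ is known and continuous. This idealizes unlimited access to unlabelled candidates. Replacing $S$ by $G(S)$, we may take $G=\mathrm{Unif}(0,1)$. A *targeted assay* selects a score $x$ and returns an independent label that is a non-hit with probability $\psi(x)$. The selections may be adaptive.

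**Theorem 4.** *(a) For every $N\ge2$, $T$, $\alpha$ and reward schedule, there is a procedure using at most $N$ nonadaptive targeted assays that is valid for every $\psi$. For every nondecreasing $\psi$ with hit rate $b>0$, it satisfies*

$$\operatorname{Reg}\le C\log^3(N/\alpha)\sqrt{\frac{1/\alpha+1/b}{N}}.$$

*(b) Let $\alpha\le1/4$, $b\le1/2$ and $T\ge\log(1/\alpha)/b$. There is a reward schedule for which every procedure that uses $N$ adaptive targeted assays and is valid on $\mathcal P_b$ satisfies*

$$\sup_{P\in\mathcal P_b}\operatorname{Reg}\ge c\min\Big\{1,\sqrt{\frac{1/\alpha+1/b}{N}}\Big\}.$$

The procedure in (a) divides its assays equally among the best $1,\frac12,\frac14,\dots$ fractions of the score distribution. It then optimizes against a pessimistic model built from a confidence band. It does not know $b$. We make no claim about its running time.

The two terms come from different candidates. The term $1/\alpha$ pays for measuring rare failures among the best-scoring candidates. The term $1/b$ pays for measuring rare hits among the others. Random sampling reaches the first group only about once in $1/b$ assays, which multiplies the two costs.

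## 6 Discussion

For monotone laws, the optimum in (1) can be learned at a parametric rate with finite-sample false-alarm control and no working model. Once the horizon exceeds $1/b$, the worst-case regret under random assays is governed by the single quantity $\alpha bN$.

Our validity guarantee requires the assayed and deployed candidates to share a law, including the hit rate. COS requires only a shared non-hit score law, and it remains appropriate when the hit rate may fall arbitrarily between campaigns. Our rates are worst-case, so smooth instances may allow faster learning, and we have not optimized constants. The logarithmic gap in Theorem 4 and the case of adaptive generators remain open.

## A BELLMAN RULES AND STABILITY

### A.1 Proof of Proposition 1

The function $C_T=0$ is convex, nonincreasing, $[0,1]$-valued and $(w_T+\lambda)$-Lipschitz. If $C_t$ has these properties with constant $w_t+\lambda$, so does $V_t=\max\{R_t,C_t\}$. They pass to $C_{t-1}$ because $0\le\varphi\le1$ and the rewards are nonincreasing. The process $q_t$ is Markov in the score filtration, so backward induction proves optimality. This gives (a).

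For fixed $q$, the value $C_t(q)$ is a supremum over continuation rules of affine functions of $\lambda$. Their slopes lie in $[-q,0]$, because the state never increases. The slope of $R_t(q)$ is $-q$. Thus $R_t-C_t$ is nonincreasing in $\lambda$, which gives (b).

Since $C_t$ is $(w_t+\lambda)$-Lipschitz, $R_t-C_t$ is also nonincreasing in $q$. This proves the monotonicity in (c). At a stop we have $R_\tau(q_\tau)>C_\tau(q_\tau)\ge0$, so $(w_\tau+\lambda)q_\tau\le w_\tau\le1$. □

### A.2 Proof of Proposition 2

Write $\tau=\tau_\lambda$ and $V_0=C_0$. The realized Lagrangian payoff is $V_{\tau\wedge T}(q_{\tau\wedge T})$, and $V_t(q_t)=C_t(q_t)$ for $t<\tau$. Telescoping under $G'$ gives

$$L^\lambda_{G',\varphi}(\tau)-V^\lambda_{G,\varphi}=\sum_{t=0}^{T-1}\mathbb E_{G'}\Big[\mathbf 1\{\tau>t\}\int V_{t+1}(q_t\varphi)\,d(G'-G)\Big].\tag{A.1}$$

Let $V=V_{t+1}$. Convexity gives $z|V'(z)|\le V(0)-V(z)\le1$ almost everywhere. Therefore

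$$V(q\varphi)=V(q)+\int_0^1\mathbf 1\{\varphi\le y\}\,q|V'(qy)|\,dy,\qquad q|V'(qy)|\le\min\{q\Lambda,1/y\}\le\sqrt{q\Lambda/y}.$$

Substitute this in (A.1). The constant $V(q)$ integrates to zero against $G'-G$. Finally,

$$\mathbb E_{G'}\sqrt{q_t}=\Big(\int\sqrt\varphi\,dG'\Big)^t\le(1-\beta/2)^t,$$

and these terms sum to at most $\min\{T,2/\beta\}$. □

### A.3 A hybrid identity

Let $q_t$ and $q'_t$ be the products formed with $\varphi$ and $\varphi'$. Let $v_1\ge\dots\ge v_T\ge0$, and let $\tau$ be a deterministic rule. Define

$$c_s(x)=\mathbf 1\{s\le\tau\le T\}\,v_\tau\prod_{s<j\le\tau}\varphi(S_j),$$

evaluated on the path in which $S_s$ is replaced by $x$. Telescoping the difference of the products and integrating over $S_s$ first gives

$$\mathbb E_G[v_\tau(q'_\tau-q_\tau)]=\sum_{s=1}^T\mathbb E_G\Big[q'_{s-1}\int c_s\,(\varphi'-\varphi)\,dG\Big].\tag{A.2}$$

The event $\{\tau\ge s\}$ does not depend on $x$. On this event, a later stop lowers $v_\tau$ and adds factors that are at most one. Hence any change in $x$ that delays $\tau$ can only decrease $c_s(x)$.

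### A.4 Proof of Proposition 3

Put $g(q)=(q\vee\Lambda^{-1})^{\gamma-1}$. Fix $q\in[0,1]$. Let $f$ be a nonincreasing function of $\varphi(x)$ with $0\le f\le\Lambda$ and $q\varphi f\le1$. We claim that

$$\int f(\varphi'-\varphi)\,dG\le\frac\delta\gamma\,g(q).\tag{A.3}$$

For $0<u<\Lambda$, the set $\{f>u\}$ has the form $\{\varphi\le y\}$ or $\{\varphi<y\}$, with $y\le\min\{1,1/(qu)\}$. Bound (3) extends to the second form by taking limits. Integrating over $u$ bounds the left side of (A.3) by

$$\frac\delta\Lambda\int_0^\Lambda\min\Big\{\Lambda,\frac\Lambda{qu}\Big\}^{1-\gamma}du\le\delta\min\{\Lambda^{1-\gamma},q^{\gamma-1}/\gamma\}\le\frac\delta\gamma g(q).$$

This proves the claim.

Apply (A.2) with $v_t=w_t+\lambda$. By the properties in Proposition 1(c), $f=c_s$ meets the conditions of (A.3) with $q=q_{s-1}$. Hence

$$L^\lambda_{G,\varphi}(\tau)-L^\lambda_{G,\varphi'}(\tau)\le\frac\delta\gamma\sum_{s=0}^{T-1}\mathbb E_G[q'_s\,g(q_s)].$$

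For $y,z\in[0,1]$ we have $g(yz)\le g(y)g(z)$. By independence, the $s$-th expectation is at most $\rho^s$, where $\rho=\int\varphi'g(\varphi)\,dG$. Now apply (A.3) with $f=g(\varphi)$ and $q=1$:

$$\rho\le\int\varphi\,g(\varphi)\,dG+\frac\delta\gamma\le\int\varphi^\gamma\,dG+\frac\delta\gamma\le1-\gamma\beta+\frac\delta\gamma\le1-\frac{\gamma\beta}2.$$

Summing the geometric series completes the proof. □

## B DISTRIBUTION-FREE VALIDITY

**Proof of Theorem 1.** Condition on the fitting sample. This fixes $B$, $k$ and the stopping family. If $k>B$, the rule never stops, so assume $k\le B$.

Extend the calibration data to an infinite i.i.d. sequence. Episodes end at stopping times, so successive episodes are i.i.d. Let $\tilde t$ be the threshold computed from the first $B$ episodes of this sequence. The actual threshold $\hat t$ equals either $\tilde t$ or $\infty$.

Let $\Gamma_0$ be the critical index of the first deployment episode. By Proposition 1(b), $\hat\tau_{i/N}<\nu^*$ holds exactly when $\Gamma_0>i$. Since $\Gamma_0$ is an integer or infinite, a false alarm of (4) implies

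$$\Gamma_0+U_0>\hat t\ge\tilde t.$$

The variables $\Gamma_j+U_j$, $0\le j\le B$, are i.i.d. At most $B+1-k$ of them can strictly exceed $k$ of the others. The false-alarm probability is therefore at most $(B+1-k)/(B+1)\le\alpha$. □

When $1\le\hat t<\infty$, a false alarm is in fact equivalent to $\Gamma_0+U_0>\hat t$. We use this in Appendix C.3.

## C REGRET UNDER RANDOM ASSAYS

This appendix proves Theorem 2. Set

$$r=\sqrt{\frac{H/\alpha+1/b}N},\qquad\Lambda=2+\frac{4K}\alpha,\qquad\text{so that}\quad\frac\Lambda{Nb}\le4r^2.$$

Since $\operatorname{Reg}\le K$, we may assume that $r$ is below a small universal constant.

### C.1 Deviations over half-lines

The letter $I$ denotes a lower half-line, open or closed, including $\varnothing$ and $\mathbb R$. Let $P_n$ be the empirical law of the fitting sample. Put $\mu_a(I)=P(A=a,S\in I)$ for $a\in\{0,1\}$, with empirical version $\hat\mu_a$.

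For a bounded function $f(A,S)$ and $z>0$,

$$\mathbb E\sup_{I:\,P(f^2\mathbf 1_I)\le z}|(P_n-P)(f\mathbf 1_I)|^2\le16z/n.$$

Indeed, the union of these half-lines also has $P(f^2\mathbf 1_I)\le z$. Symmetrization costs a factor of four. Doob's inequality for the Rademacher sums, taken in score order, costs another factor of four.

For $z_0>0$, define

$$\xi(f,z_0)=\sup_I\frac{|(P_n-P)(f\mathbf 1_I)|}{\sqrt{z_0/n}\,\big(1\vee P(f^2\mathbf 1_I)/z_0\big)^{3/4}}.$$

Applying the preceding bound with $z=2^jz_0$ gives

$$\mathbb E\,\xi(f,z_0)^2\le16+16\sum_{j\ge1}2^{j}\,2^{-3(j-1)/2}\le C.$$

Let $\xi$ be the maximum of $1$, $\xi(1,b)$, $\xi(A,b)$, $\xi(1-A,b/\Lambda)$ and $\xi(1-A-\psi(S),b/\Lambda)$. Put $\varepsilon=\xi\sqrt{\Lambda/(nb)}$. Then $\mathbb E\varepsilon\le Cr$, and every $I$ satisfies

$$|(\hat G-G)(I)|\le\varepsilon b\Lambda^{-1/2}\big(1\vee G(I)/b\big)^{3/4},\tag{C.1}$$

$$|(\hat\mu_1-\mu_1)(I)|\le\varepsilon b\Lambda^{-1/2},\tag{C.2}$$

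$$|(\hat\mu_0-\mu_0)(I)|\le\frac{\varepsilon b}\Lambda\big(1\vee\Lambda\mu_0(I)/b\big)^{3/4}.\tag{C.3}$$

For $I=\{\psi\le y\}$, the variable $(1-A-\psi(S))\mathbf 1_I$ has mean zero and second moment $\int_I\psi(1-\psi)\,dG\le yb$. Thus

$$\hat\mu_0\{\psi\le y\}-\int_{\{\psi\le y\}}\psi\,d\hat G\le\frac{\varepsilon b}\Lambda(1\vee\Lambda y)^{3/4}.\tag{C.4}$$

### C.2 The fitted family is nearly optimal

**Lemma C.1.** *There is a universal $c_0>0$ such that, on the event $\varepsilon\le c_0$,*

$$V^\lambda_{G,\psi}-L^\lambda_{G,\psi}(\hat\tau_\lambda)\le C\varepsilon K\le K\qquad\text{for all }0\le\lambda\le\Lambda-1.$$

*Proof.* Take $c_0\le1/28$. By (C.2), $|\hat b-b|\le\varepsilon b$. Since $\xi\ge1$ and $\varepsilon\le1$, we also have $1/N\le\varepsilon^2b/\Lambda\le\varepsilon b/\Lambda$.

The isotonic fit is the slope of the greatest convex minorant of the cumulative non-hit counts (Barlow et al., 1972, Chapter 1). This means that

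$$\int_I\psi^\circ\,d\hat G\le\hat\mu_0(I)\ \text{ for every }I,\qquad\text{with equality when }I=\{\psi^\circ\le y\}.\tag{C.5}$$

**1. Errors in the score law.** Let $y<1$. Markov's inequality gives $G\{\psi\le y\}\le b/(1-y)$ and $\hat G\{\psi^\circ\le y\}\le\hat b/(1-y)$. Bound (C.1) implies $G(I)\le\max\{b,2\hat G(I)\}$. Hence $G\{\varphi\le y\}\le4b/(1-y)$ for each $\varphi\in\{\psi,\psi^\circ,\hat\psi\}$. Using (C.1) again,

$$|(\hat G-G)(I)|\le3\varepsilon b\Lambda^{-1/2}(1-y)^{-3/4}\qquad\text{whenever }I\subseteq\{\varphi\le y\}.\tag{C.6}$$

Integrating over $y$ shows that exchanging $G$ and $\hat G$ changes a hit rate by at most $12\varepsilon b$. The model $(\hat G,\hat\psi)$ has hit rate at least $\hat b-1/N\ge(1-2\varepsilon)b$. So all four models in the cycle have hit rate at least $b/2$.

The function $y^{-1/2}(1-y)^{-3/4}$ is integrable. By (C.6), Proposition 2 therefore bounds the loss from exchanging $G$ and $\hat G$ by $C\varepsilon K$, for either $\psi$ or $\hat\psi$.

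**2. From $\psi$ to $\hat\psi$ under $\hat G$.** By (C.4), (C.5) and the rounding bound,

$$\int_{\{\psi\le y\}}(\hat\psi-\psi)\,d\hat G\le\frac{2\varepsilon b}\Lambda(1\vee\Lambda y)^{3/4}.\tag{C.7}$$

**3. From $\hat\psi$ to $\psi$ under $G$.** We claim that

$$\int_{\{\hat\psi\le y\}}(\psi-\hat\psi)\,dG\le\frac{C\varepsilon b}\Lambda(1\vee\Lambda y)^{3/4}.\tag{C.8}$$

The set $\{\hat\psi\le y\}$ is empty or equals $\{\psi^\circ\le y'\}$ for some $y'\le y$. Also $\hat\psi\ge\psi^\circ$. It thus suffices to prove (C.8) with $\psi^\circ$ in place of $\hat\psi$. Let $I=\{\psi^\circ\le y\}$.

If $y\le1/2$, the equality in (C.5) gives

$$\int_I(\psi-\psi^\circ)\,dG=(\mu_0-\hat\mu_0)(I)+y(\hat G-G)(I)-\int_0^y(\hat G-G)\{\psi^\circ\le z\}\,dz.$$

Here $\hat\mu_0(I)\le y\hat G(I)\le4yb$. Bound (C.3) implies $\mu_0(I)\le\max\{b/\Lambda,2\hat\mu_0(I)\}$. A second use of (C.3) bounds the first term as required. By (C.6), the other two terms total at most $Cy\varepsilon b\Lambda^{-1/2}\le C(\varepsilon b/\Lambda)\sqrt{\Lambda y}$.

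If $y>1/2$, use the same equality in the form $\int_I(1-\psi^\circ)\,d\hat G=\hat\mu_1(I)$. This gives

$$\int_I(\psi-\psi^\circ)\,dG=(\hat\mu_1-\mu_1)(I)+\int_0^1(G-\hat G)\big(I\cap\{\psi^\circ\le z\}\big)\,dz.$$

By (C.2) and (C.6), the right side is at most $13\varepsilon b\Lambda^{-1/2}\le C(\varepsilon b/\Lambda)\sqrt{\Lambda y}$. This proves (C.8).

**4. Closing the cycle.** Bounds (C.7) and (C.8) are instances of (3) with $\gamma=1/4$, $\beta=b/2$ and $\delta=C\varepsilon b$. For small $c_0$, Proposition 3 applies and gives a loss of at most $C\varepsilon K$ in each case. Writing $e=C\varepsilon K$ for a common bound on the four losses,

$$V^\lambda_{G,\psi}\le V^\lambda_{\hat G,\psi}+e\le V^\lambda_{\hat G,\hat\psi}+2e\le L^\lambda_{G,\hat\psi}(\hat\tau_\lambda)+3e\le L^\lambda_{G,\psi}(\hat\tau_\lambda)+4e.$$

The first inequality applies Proposition 2 to the Bellman rule of $(G,\psi)$. The second applies Proposition 3 to the Bellman rule of $(\hat G,\psi)$. The third applies Proposition 2 to $\hat\tau_\lambda$. The fourth applies Proposition 3 to $\hat\tau_\lambda$, which is allowed because the properties in Proposition 1(c) hold on every path. Decreasing $c_0$ ensures $4e\le K$. □

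### C.3 Proof of Theorem 2

The event $\varepsilon>c_0$ contributes at most $K\,\mathbb E\varepsilon/c_0\le CKr$ to the regret. Condition on a fitting sample with $\varepsilon\le c_0$.

**1. There are enough episodes.** We have $B\le n/(4H)$ and $B+1\ge n/(16H)$. Thus $\alpha(B+1)\ge c/r^2\ge1$, and so $k\le B$. An episode length has mean at most $H$ and second moment at most $2H^2$. By Chebyshev's inequality, the first $B$ episodes have total length above $n$ with probability at most $H/n\le Cr^2$. We may therefore replace $\hat t$ by the threshold $\tilde t$ of Appendix B, at a cost of at most $CKr^2$.

**2. The selected multiplier is bounded.** Let $\bar\lambda$ be the least multiple of $1/N$ that is at least $4K/\alpha$. Then $\bar\lambda\le\Lambda-1\le N$. Since $V^{\bar\lambda}_{G,\psi}\ge0$, Lemma C.1 gives $0\le2K-\bar\lambda F(\hat\tau_{\bar\lambda})$. Hence

$$\mathbb P(\Gamma_0+U_0>N\bar\lambda+1)=F(\hat\tau_{\bar\lambda})\le\alpha/2.$$

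Let $Q$ be the quantile function of $\Gamma_0+U_0$. We can write $\tilde t=Q(1-W)$ with $W\sim\mathrm{Beta}(B+1-k,k)$. The mean and variance of this law give

$$\mathbb E|W-\alpha|\le\frac1{B+1}+\sqrt{\frac\alpha{B+1}}\le C\alpha r.\tag{C.9}$$

If $W>\alpha/2$, then $\tilde t\le N\bar\lambda+1$. In that case $\mathbb P(\Gamma_0+U_0>\tilde t\mid W)=W$, because $\Gamma_0+U_0$ has no finite atoms.

**3. Apply weak duality.** Suppose $W>\alpha/2$, and put $\lambda_-=(\lfloor\tilde t\rfloor-1)_+/N$. The deployed multiplier $\lambda$ almost surely lies in $[\lambda_-,\lambda_-+1/N]$ and is at most $\bar\lambda$. By (2) and Lemma C.1,

$$J^*-J(\hat\tau_\lambda)\le C\varepsilon K+\lambda\{\alpha-F(\hat\tau_\lambda)\}\le C\varepsilon K+\frac1N+\lambda_-\{\alpha-F(\hat\tau_\lambda)\}.$$

If $\lambda_->0$, then $\tilde t\ge1$, so the average of $F(\hat\tau_\lambda)$ over $U_0$ equals $W$. The conditional regret is therefore at most

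$$C\varepsilon K+\frac2N+\frac{4K}\alpha|W-\alpha|.$$

This bound also holds when $W\le\alpha/2$, since its last term then exceeds $K$.

Take expectations and use (C.9). Because $r\le1$ implies $Nb\ge1$, we have $1/N\le\sqrt{b/N}\le Kr$. This proves $\operatorname{Reg}\le CKr$. The last assertion of the theorem follows from $K\le1$ and $H\le1/b$. □

### C.4 Nonmonotone laws

Let $P$ be arbitrary with $b>0$. Let $\bar\psi$ be any nondecreasing function with $P(A=0\mid\bar\psi(S))=\bar\psi(S)$. Theorem 2 remains true when $J^*$ is replaced by the optimum over rules that observe only $\bar\psi(S_t)$.

Indeed, such rules have the same $J$ and $F$ under $P$ as under $(G,\bar\psi)$, so (2) holds with $\bar\psi$. Define $\xi$ using $\bar\psi$. The moment identities behind (C.4) hold on its level sets, so the cycle can start at $(G,\bar\psi)$. The last step of the cycle uses only $\int_I\psi\,dG=\mu_0(I)$, which holds for every $P$.

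## D TARGETED ASSAYS AND A PESSIMISTIC MODEL

Let $\mathcal M$ be the class of finite mixtures of deterministic rules that are coordinatewise nondecreasing in the scores.

**Lemma D.1.** *Suppose $\int_I\psi\,dG\le\int_I\tilde\psi\,dG$ for every lower half-line $I$. Let $\tilde J$ and $\tilde F$ be computed in the model $(G,\tilde\psi)$. Then $F(\tau)\le\tilde F(\tau)$ and $J(\tau)\ge\tilde J(\tau)$ for every $\tau\in\mathcal M$.*

*Proof.* By linearity, assume $\tau$ is deterministic. Use (A.2) with $\varphi=\tilde\psi$ and $\varphi'=\psi$. Each $c_s$ is nonnegative and nonincreasing in $x$, so it is a nonnegative mixture of indicators of lower half-lines. Every term on the right of (A.2) is therefore nonpositive. Taking $v_t=1$ and $v_t=w_t$ gives the two claims. □

**Proof of Theorem 4(a).**

**1. Design and confidence set.** Let $\ell=\lfloor\log_2N\rfloor$ and $n_0=\lfloor N/(\ell+1)\rfloor$. For each $j=0,\dots,\ell$, assay $n_0$ independent uniform scores in $[0,2^{-j}]$. Let $\hat p_{j,a}(x)$ be the fraction of these with label $a$ and score at most $x$. For $x\le2^{-j}$, its mean is $p^\psi_{j,a}(x)=2^j\mu_a([0,x])$.

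Put $\kappa=2\sqrt{\log(8N^2/\alpha)/n_0}$. Let $\mathcal C$ consist of all measurable $\varphi:[0,1]\to[0,1]$ such that

$$\Big|\sqrt{p^\varphi_{j,a}(x)}-\sqrt{\hat p_{j,a}(x)}\Big|\le\kappa\qquad\text{for all }j,\ a\text{ and }x\le2^{-j}.$$

We claim that $\psi\in\mathcal C$ with probability at least $1-\alpha/N$. For a binomial proportion, Chernoff's bound and the inequality $\mathrm{KL}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$ give

$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\kappa/2\big)\le2e^{-n_0\kappa^2/4}=\alpha/(4N^2).$$

For each $(j,a)$, choose at most $n_0+1$ points, including both endpoints, between which $p^\psi_{j,a}$ increases by at most $1/n_0$. There are at most $4N$ points in total, and we take a union bound over them. Between consecutive points, monotonicity in $x$ adds an error of at most $n_0^{-1/2}\le\kappa/2$. This proves the claim.

**2. The rule and its validity.** If $\mathcal C$ is empty, never stop. Otherwise, the function $x\mapsto\sup_{\varphi\in\mathcal C}\int_0^x\varphi$ is nondecreasing, 1-Lipschitz and zero at the origin. It therefore equals $\int_0^x\tilde\psi$ for some $\tilde\psi:[0,1]\to[0,1]$. Define

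$$\alpha'=\alpha(1-1/N),\qquad v(z)=\sup\{\tilde J(\tau):\tau\in\mathcal M,\ \tilde F(\tau)\le z\}.$$

Choose $\hat\tau\in\mathcal M$ with $\tilde F(\hat\tau)\le\alpha'$ and $\tilde J(\hat\tau)\ge v(\alpha')-1/N$. On the event $\psi\in\mathcal C$, Lemma D.1 gives $F(\hat\tau)\le\alpha'$. Hence $\mathbb EF(\hat\tau)\le\alpha'+\alpha/N=\alpha$ for every $\psi$.

**3. The width of the band.** Now let $\psi$ be nondecreasing and suppose $\psi\in\mathcal C$. Set

$$\Lambda=1+1/\alpha',\qquad\gamma=\frac1{2+\log\Lambda},\qquad\varepsilon=\kappa\sqrt{\Lambda+1/b}.$$

We will show that the regret is at most $C\varepsilon/\gamma^2$, so we may assume $\varepsilon\le c\gamma^2$. In particular, $b\ge1/N$.

Compare any $\varphi\in\mathcal C$ with $\psi$ and take the supremum. For $x\le2^{-j}$ and either label $a$, this gives

$$\int_0^x(\tilde\psi-\psi)\le4\kappa\sqrt{2^{-j}\mu_a([0,x])}+4\kappa^22^{-j}.$$

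Let $x$ be the length of $\{\psi\le y\}$. If $y\le1/2$, then $x\le2b$ and $\mu_0([0,x])\le2by$. Choose $a=0$ and $j\le\ell$ with $\min\{1,2b\}\le2^{-j}\le4b$. The bound becomes $Cb(\kappa\sqrt y+\kappa^2)$. If $y>1/2$, choose $a=1$ and $j=0$. The bound becomes $C(\kappa\sqrt b+\kappa^2)\le Cb\varepsilon$.

Since $\gamma\le1/2$ and $\Lambda^\gamma\le3$, both cases give

$$\int_{\{\psi\le y\}}(\tilde\psi-\psi)\le\frac{C\varepsilon b}\Lambda(1\vee\Lambda y)^{1-\gamma}.$$

**4. Regret.** The function $v$ is concave, nondecreasing and $[0,1]$-valued. It has a supergradient $\lambda\in[0,1/\alpha']$ at $\alpha'$. Consequently $v(\alpha')\ge L^\lambda_{G,\tilde\psi}(\tau)+\lambda\alpha'$ for all $\tau\in\mathcal M$.

Take $\tau$ to be the Bellman rule of $(G,\psi)$, which belongs to $\mathcal M$. Proposition 3 with $\delta=C\varepsilon b$ and $\beta=b$, followed by (2), gives

$$v(\alpha')\ge V^\lambda_{G,\psi}+\lambda\alpha'-C\varepsilon/\gamma^2\ge J^*-2/N-C\varepsilon/\gamma^2.$$

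Lemma D.1 gives $J(\hat\tau)\ge v(\alpha')-1/N$, and the event $\psi\notin\mathcal C$ costs at most $1/N$. Thus $\operatorname{Reg}\le C\varepsilon/\gamma^2$. Finally, $\kappa\le C\log(N/\alpha)/\sqrt N$, $\Lambda\le3/\alpha$ and $1/\gamma\le C\log(N/\alpha)$. □

## E LOWER BOUNDS

Validity is an average over the assayed sample, so a procedure might secure it by abstaining on a rare set of samples. To handle this possibility we use three laws, with the middle label distribution proportional to the geometric mean of the outer two.

### E.1 A three-point argument

Let the scores be uniform, and let $w_t=\mathbf 1\{t\le h\}$ for an integer $h\le T$. For $s=0,1,2$, define $P_s$ by $\psi=y_s$ on $[0,g]$ and $\psi=1$ elsewhere, where

$$\log\frac{y_s}{1-y_s}=\log\frac{y_0}{1-y_0}+s\Delta,\qquad0<\Delta\le1.$$

Let $E$ be the event that at least one of the first $h$ deployment scores lies in $[0,g]$. Put $p=\mathbb P(E)$ and

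$$\alpha_s=\mathbb E_s[q_h\mathbf 1_E]=(1-g+gy_s)^h-(1-g)^h.$$

The parameters will satisfy $\alpha_0=\alpha$. Let $z_0\le z_1\le z_2$ be such that $q_h\le z_s$ on $E$ under $P_s$. Let $M$ count the assayed candidates with score in $[0,g]$.

**Lemma E.1.** *Suppose that, for some $m$ and $\theta>0$,*

*(i) $\alpha_1-\alpha\ge c\theta\alpha$ and $\alpha_2-\alpha\le C\theta\alpha$;*

*(ii) $z_1\le C\alpha/p$ and $z_2\le1-c$;*

*(iii) $my_0(1-y_0)\Delta^2\le C$ and $\mathbb P_1(M>m)\le\theta^2$.*

*If $\theta$ is small enough, every procedure valid at $P_1$ has regret at least $c'\theta p$ at $P_0$ or at $P_2$. The bound on $\theta$ and the constant $c'>0$ depend only on the constants in (i)–(iii).*

*Proof.* Let $d_s=\mathbb P_s(E,\hat\tau>h)$, averaged over the assays as well. Since $q_t$ is nonincreasing, validity at $P_1$ gives

$$\alpha\ge\mathbb E_1[q_h\mathbf 1_E\mathbf 1\{\hat\tau\le h\}]\ge\alpha_1-z_1d_1.$$

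By (i) and (ii), $d_1\ge c\theta p$.

Under $P_s$, the procedure earns at most $\mathbb E_s[(1-q_h)\mathbf 1\{\hat\tau\le h\}]\le p-\alpha_s-(1-z_s)d_s$. The oracle can stop at time $h$ on $E$ with probability $\alpha/\alpha_s$, earning $(\alpha/\alpha_s)(p-\alpha_s)$. Hence

$$\operatorname{Reg}_s\ge(1-z_s)d_s-p(\alpha_s-\alpha)/\alpha.\tag{E.1}$$

If $\operatorname{Reg}_2\ge\theta p$, we are done. Otherwise (E.1) gives $d_2\le C\theta p$.

On $[0,g]$, the label probabilities under $P_1$ equal the geometric means of those under $P_0$ and $P_2$, divided by

$$\rho=\sqrt{y_0y_2}+\sqrt{(1-y_0)(1-y_2)}.$$

The quantity $-2\log\rho$ is a second difference of $x\mapsto\log(1+e^x)$ with step $\Delta$. It is therefore at most $Cy_0(1-y_0)\Delta^2$.

Let $\ell_s$ be the density of the assay transcript, including the procedure's randomness. Only its label factors depend on $s$, even when assays are adaptive. By (iii), $\ell_1=\rho^{-M}\sqrt{\ell_0\ell_2}\le C\sqrt{\ell_0\ell_2}$ on $\{M\le m\}$.

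The conditional probability of $E\cap\{\hat\tau>h\}$ given the transcript is at most $p$. It does not depend on $s$, because the score law is common. The Cauchy–Schwarz inequality now gives

$$d_1\le C\sqrt{d_0d_2}+p\theta^2.$$

For small $\theta$, this forces $d_0\ge c\theta p$. Bound (E.1) with $s=0$ completes the proof. □

In each application below, $\theta$ is proportional to $N^{-1/2}$. A procedure may ignore extra assays. If $\theta$ is not small, we may therefore increase $N$ until $\theta$ is of the order of a small constant. This produces the minimum with one in both theorems.

### E.2 Proof of Theorem 3

Let $h=\lfloor H\rfloor\ge H/2$, so that $(1-b/2)^h\ge1/2$. Choose $a\in(0,1-b/2)$ with

$$(1-b/2)^h-(1-b/2-a)^h=\alpha.$$

Since $\alpha\le1/4$, the derivative of the left side lies in $[h/4,h]$ between $0$ and this root. Together with $K\ge\alpha$, this gives $\alpha/h\le a\le4\alpha/h\le8b$.

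Set $g=b/2+a$ and $y_0=a/g$. Then $\alpha_0=\alpha$, and

$$g\asymp b,\qquad p\asymp K,\qquad y_0\asymp\alpha/K,\qquad y_0\le16/17.$$

Take $\Delta=\theta$ and $z_s=y_s$. For small $\theta$, the hit rates $g(1-y_s)$ lie in $[b/4,b/2]$, so each $P_s$ belongs to $\mathcal P_b$. Condition (ii) follows from the last display.

To check (i), note that $\alpha_s$ is a polynomial in $y_s$ with nonnegative coefficients and no constant term. Thus $\alpha_1/\alpha\ge y_1/y_0\ge1+c\theta$. Its derivative is at most $hg$, so $\alpha_2-\alpha\le ha(e^{2\theta}-1)\le C\theta\alpha$.

Under random assays, $M\sim\mathrm{Binomial}(N,g)$. Choose $\theta=(Na)^{-1/2}$ and $m=2Ng$. Then $my_0\Delta^2=2$, and Chebyshev's inequality gives $\mathbb P_1(M>m)\le1/(Ng)\le\theta^2$. Lemma E.1 yields regret at least $c\theta p\ge cK\sqrt{H/(\alpha N)}$. □

### E.3 Proof of Theorem 4(b)

We prove the two terms separately and use whichever is larger. Here $bT\ge1$, so $K=1$.

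**The term $1/\alpha$.** Use the construction of Appendix E.2, with $m=N$ and $\theta=(Ny_0)^{-1/2}$. Condition (iii) holds for every adaptive design, because $M\le N$. Since $y_0\asymp\alpha$ and $p\asymp1$, the regret is at least $c\min\{1,(\alpha N)^{-1/2}\}$.

**The term $1/b$.** Take $g=1$, $h=\lceil\log(1/\alpha)/b\rceil\le T$ and $y_0=\alpha^{1/h}$. Then $p=1$, $\alpha_0=\alpha$ and $1-y_0\in[b/3,b]$. Set

$$z_s=\alpha_s=y_s^h,\qquad\theta=(Nb)^{-1/2},\qquad\Delta=\theta/\log(1/\alpha),\qquad m=N.$$

For small $\theta$, all three laws belong to $\mathcal P_b$. The derivative of $\log y$ with respect to the log odds is $1-y$, so $\log(\alpha_s/\alpha)\asymp hbs\Delta\asymp s\theta$ for $s=1,2$. This gives (i) and (ii). Condition (iii) holds because $M\le N$ and $Nb\Delta^2\le1$. Lemma E.1 yields regret at least $c\min\{1,(Nb)^{-1/2}\}$. □
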